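# Limits of Global Convergence for Stochastic Saddle Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic saddle search follows a noisy gradient that has been reflected in the unstable eigenspace of the Hessian. We study when this iteration, run with exact eigenvectors, converges from every initial point. Suppose that the Hessian is Lipschitz and indefinite, that its eigenvalues have moduli in $[\mu,L]$ everywhere, and that any two of its values differ by at most $D$. For step sizes $\alpha_n$, put
$$\Lambda=\min\Big\{\frac{D^2}{2\mu}-\mu,\ D-\mu,\ L\Big\},\qquad \tau=\limsup_{n\to\infty}\frac{\log n}{\alpha_0+\dots+\alpha_{n-1}}.$$
Nonincreasing Robbins–Monro steps with $\tau>\Lambda$ give global almost sure convergence. For every Robbins–Monro schedule with $\tau<\Lambda$, we construct a landscape and a ball of initial points from which the iterates escape to infinity with probability close to one. The continuous saddle dynamics converges globally on the same landscape. It follows that, if $L>2\mu$ and $D>3\mu$, no prescribed Robbins–Monro schedule has a global $O(1/n)$ rate for the squared error. The supremum of the attainable exponents is then $2\mu/\Lambda$, which equals $2\mu/L$ when $D$ is unrestricted. We also prove iteration lower bounds for deterministic adaptive step sizes, and give an explicit analytic landscape on which the iteration with Gaussian noise can diverge from any initial point.

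## 1. Introduction

The saddle points of an energy landscape control the transitions between its stable states. Many methods for computing them reverse the force along the unstable eigenvectors of the Hessian and then follow the modified force. Examples are the dimer method [1], the gentlest ascent dynamics [2] and the high-index saddle dynamics [3]. Shi, Zhang and Du [4] introduced a version driven by stochastic gradients and Hessians. Near a nondegenerate saddle point they proved convergence with high probability, with a squared error of order $1/n$.

Much of the theory of these methods is local; see [5] and the recent works [6, 7]. Levitt and Ortner [8] showed that trajectories can be trapped where eigenvalues of the Hessian cross. They also showed that the gradient norm is a Lyapunov function for the continuous dynamics wherever the index is correct. The natural setting for a global theory is therefore a landscape whose Hessian eigenvalues have moduli in $[\mu,L]$ everywhere. On this class, Su, Zhang and Zhao [9, 10] obtained globally convergent deterministic methods that use no eigenvectors. They also proved a lower bound, exponential in the dimension, when queries are confined to a ball [9].

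For the stochastic reflected iteration, the global results of [4, Propositions 4.6 and 4.14] need the additional hypothesis that the Hessian varies by less than $\mu$. Stochastic gradient descent on a smooth strongly convex function needs no such hypothesis, and it attains the rate $O(1/n)$ from every initial point. One may expect the same of saddle search. We show that this is false and determine how far the global results can be improved. All results concern exact eigenvectors.

1. The threshold for global convergence is $\tau=\Lambda$, for Lipschitz Hessians and nonincreasing Robbins–Monro steps. The divergence result needs no monotonicity, and it yields the best global rate among all Robbins–Monro schedules (Theorem 4.7).
2. The bound $\mu$ on the variation of the Hessian in [4, Proposition 4.6] can be raised to $\sqrt2\,\mu$ and no further. If the variation is measured from the Hessian at the saddle point, the sharp bound is $\sqrt{2-\sqrt2}\,\mu\approx0.765\mu$. Consequently [4, Proposition 4.14] does not hold as stated (Corollary 4.4 and Remark 4.5).
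3. Above $\sqrt2\,\mu$, every deterministic rule that chooses nonnegative steps from past observations can be prevented from approaching the saddle point for a number of iterations polynomial in the initial distance. For $L\ge25\mu$ and $D\ge38\mu$ this number is linear in the distance, which is the optimal order (Theorem 4.8).
4. Divergence does not require a landscape adapted to the schedule. Consider $uv+100(u^2-16\cos u-\cos2u)$ with Gaussian noise and any steps $\gamma/(n+m)^p$, $1/2<p<1$. The iterates diverge with positive probability from every initial point (Theorem 5.2).

These are limits of the reflected iteration, not of all algorithms. Explicit schemes are known to diverge for drifts of superlinear growth [11]. Here the drift grows linearly, but it is not globally Lipschitz, so the stability theory of [12] does not apply. Our constructions use John's observation that a map of small strain can rotate by a large angle [13]. The extension from a curve is in the spirit of Whitney's method and of Semmes [14]. Slowly rotating Hessians, and landscapes of the form $uv$ plus a cosine, appear in [9, Examples 2.8 and 2.9] as functions with no fixed convex–concave splitting.

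Section 2 fixes the setting. Section 3 proves the convergence results, and Section 4 proves the matching lower bounds. Section 5 treats the explicit landscape, and Section 6 discusses what remains open. Two technical lemmas are proved in the Appendix.

## 2. Saddle search on uniformly nondegenerate landscapes

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the operator norm. Fix integers $1\le k\le d-1$ and numbers $0<\mu<L$ and $D>0$.

**Assumption 2.1 (Landscape).** The function $f$ belongs to $C^3(\mathbb R^d)$. At every point, $\nabla^2f$ has $k$ eigenvalues in $[-L,-\mu]$ and $d-k$ eigenvalues in $[\mu,L]$. Moreover, $\|\nabla^2f(x)-\nabla^2f(y)\|\le D$ for all $x,y$.

Let $\mathcal C$ be the class of these functions. For $M>0$, let $\mathcal C_M$ be the subclass with $M$-Lipschitz Hessian. The choice $D=2L$ places no restriction on the variation. By the Hadamard–Lévy theorem (see [9, Lemma 2.1]), each $f\in\mathcal C$ has exactly one critical point $x^*$, and
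$$\mu|x-x^*|\le|\nabla f(x)|\le L|x-x^*|.\tag{2.1}$$

Let $v_1(x),\dots,v_k(x)$ be orthonormal unstable eigenvectors of $\nabla^2f(x)$, and put $S(x)=I-2\sum_i v_i(x)v_i(x)^\top$. The symmetric matrix $S(x)\nabla^2f(x)$ has spectrum in $[\mu,L]$. Along the saddle dynamics $\dot x=-S(x)\nabla f(x)$ we therefore have
$$\tfrac{d}{dt}|\nabla f|^2\le-2\mu|\nabla f|^2,$$
as in [8]. Thus every trajectory converges exponentially to $x^*$.

The stochastic saddle search of [4, Section 4.1] starts from a deterministic point $x_0$ and sets
$$x_{n+1}=x_n-\alpha_nS(x_n)\big(\nabla f(x_n)+\xi_n\big).\tag{2.2}$$
The next two assumptions are in force everywhere except in Section 4.3.

**Assumption 2.2 (Robbins–Monro steps).** The schedule $\alpha_n>0$ is deterministic, $\sum\alpha_n=\infty$, and $\sum\alpha_n^2<\infty$.

**Assumption 2.3 (Noise).** For some filtration $(\mathcal F_n)$, each $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E(\xi_n\mid\mathcal F_n)=0$, and $\mathbb E(|\xi_n|^2\mid\mathcal F_n)\le\sigma^2$.

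Exact gradients are a special case. We put $t_n=\sum_{i<n}\alpha_i$ and
$$\Lambda=\min\Big\{\frac{D^2}{2\mu}-\mu,\ D-\mu,\ L\Big\},\qquad\tau=\limsup_{n\to\infty}\frac{\log n}{t_n}\in[0,\infty].$$
The number $\Lambda$ has the sign of $D-\sqrt2\,\mu$. For $\alpha_n=\gamma/(n+m)^p$ with $\gamma,m>0$, we have $\tau=0$ if $1/2<p<1$, and $\tau=1/\gamma$ if $p=1$.

We use the Robbins–Siegmund theorem [15] in the following form. If $Y_n\ge0$ is adapted and
$$\mathbb E(Y_{n+1}\mid\mathcal F_n)\le(1-c\alpha_n+C\alpha_n^2)Y_n+C\alpha_n^2$$
with $c>0$, then $Y_n\to0$ almost surely.

## 3. Sufficient conditions for global convergence

The reflection is computed from the Hessian at one point, whereas the gradient is an integral of Hessians at other points. The first lemma bounds this mismatch.

**Lemma 3.1.** *Let $f\in\mathcal C$ and $x,y,e\in\mathbb R^d$.*

*(a) We have $\langle S(x)\nabla^2f(y)e,e\rangle\ge-\Lambda|e|^2$.*

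*(b) Suppose that $\|\nabla^2f-\nabla^2f(x^*)\|\le2\mu\sin(\vartheta/2)$ everywhere, with $0\le\vartheta<\pi/4$. Then (a) holds with $-\mu\cos2\vartheta$ in place of $\Lambda$.*

*Proof.* Put $A=\nabla^2f(x)$ and $B=\nabla^2f(y)$. Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of $A$. For $e=e_++e_-$, the symmetry of $B$ gives
$$\langle S(x)Be,e\rangle=\langle Be_+,e_+\rangle-\langle Be_-,e_-\rangle.$$
Changing the sign of $f$ exchanges the two terms. It therefore suffices to bound from below the smallest eigenvalue $c$ of the compression of $B$ to $E_+$. Let $p\in E_+$ be a unit eigenvector for $c$, so that $Bp=cp+q$ with $q\in E_-$.

(a) Since $-\Lambda\le\mu$, we may assume $c<\mu$. Then
$$D^2\ge|(A-B)p|^2=|(A-c)p|^2+|q|^2\ge(\mu-c)^2+|q|^2.$$
This gives $c\ge\mu-D$. Since $c^2+|q|^2=|Bp|^2\ge\mu^2$, it also gives $D^2\ge2\mu^2-2\mu c$. Finally, $c\ge-L$. Hence $c\ge-\Lambda$.

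(b) Two vectors of length at least $\mu$ that form an angle $\vartheta'$ are at distance at least $2\mu\sin(\vartheta'/2)$. So $Ap$ and $Bp$ each form an angle of at most $\vartheta$ with $\nabla^2f(x^*)p$. Therefore
$$c\langle Ap,p\rangle=\langle Ap,Bp\rangle\ge\mu|Ap|\cos2\vartheta.$$
As $0<\langle Ap,p\rangle\le|Ap|$, we obtain $c\ge\mu\cos2\vartheta$. ∎

Integrating the Hessian along the segment from $x^*$ to $x_n$ now gives
$$\mathbb E(|x_{n+1}-x^*|^2\mid\mathcal F_n)\le(1+2\Lambda\alpha_n+L^2\alpha_n^2)|x_n-x^*|^2+\sigma^2\alpha_n^2.\tag{3.1}$$

**Proposition 3.2 (Small variation).** *Let $f\in\mathcal C$. Suppose that $D<\sqrt2\,\mu$, or that $\sup_x\|\nabla^2f(x)-\nabla^2f(x^*)\|<\sqrt{2-\sqrt2}\,\mu$. Then $x_n\to x^*$ almost surely from every initial point.*

*Proof.* Note that $\sqrt{2-\sqrt2}=2\sin(\pi/8)$. In either case, Lemma 3.1 gives (3.1) with a negative number in the role of $\Lambda$. Apply the Robbins–Siegmund theorem. ∎

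For $\Lambda\ge0$, inequality (3.1) only limits the speed of escape. Convergence can still be recovered if the steps decay faster than the gradient can grow. The stopping argument below is of the kind used in [16, 4].

**Proposition 3.3 (Rapidly decaying steps).** *Let $f\in\mathcal C_M$, and let the steps be nonincreasing with $\tau>\Lambda_+:=\max\{\Lambda,0\}$. Then $x_n\to x^*$ almost surely from every initial point.*

*Suppose in addition that $\alpha_n=\gamma/(n+m)$, $0<\nu\le1$ and $\nu<2\mu\gamma$. Then for each $\epsilon\in(0,1)$ there is an event $E$ with $\mathbb P(E)\ge1-\epsilon$ and $\mathbb E(|x_n-x^*|^2\mid E)=O(n^{-\nu})$.*

*Proof.* Write $g_n=\nabla f(x_n)$. By (3.1) and (2.1), $\mathbb E|g_n|^2\le Ce^{2\Lambda_+t_n}$. Take $\lambda\in(\Lambda_+,\tau)$. For infinitely many $n$ we have $n\ge e^{\lambda t_n}$, and for these $n$ monotonicity gives $\alpha_n\le t_n/n\le t_ne^{-\lambda t_n}$. Hence
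$$\liminf_{n\to\infty}\alpha_n^2\,\mathbb E|g_n|^2=0.\tag{3.2}$$

Put $y=x_n-\alpha_nS(x_n)g_n$. When $\alpha_nL\le1$, Taylor's formula gives
$$|\nabla f(y)|\le(1-\mu\alpha_n)|g_n|+\tfrac12M\alpha_n^2|g_n|^2.\tag{3.3}$$
For any vector $h$ it also gives
$$|\nabla f(y+h)|^2\le|\nabla f(y)|^2+2\langle\nabla f(y),\nabla^2f(y)h\rangle+\big(M|\nabla f(y)|+L^2\big)|h|^2.$$
Fix $\eta\in(0,1)$, take $h=-\alpha_nS(x_n)\xi_n$, and use $|g_n|\le1+|g_n|^2$. For all large $n$, on the event $\{M\alpha_n|g_n|\le\eta\mu\}$, we obtain
$$\mathbb E(|g_{n+1}|^2\mid\mathcal F_n)\le\big(1-2(1-\eta)\mu\alpha_n\big)|g_n|^2+C\alpha_n^2.\tag{3.4}$$

For large $N$, let $T=\inf\{n\ge N:M\alpha_N|g_n|>\eta\mu\}$. By monotonicity, (3.4) applies when $N\le n<T$. So $|g_{n\wedge T}|^2+C\sum_{i\ge n}\alpha_i^2$ is a nonnegative supermartingale for $n\ge N$, and
$$\mathbb P(T<\infty)\le\Big(\frac{M\alpha_N}{\eta\mu}\Big)^2\Big(\mathbb E|g_N|^2+C\sum_i\alpha_i^2\Big).$$
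By (3.2), we can choose $N$ so that this is at most $\epsilon$.

The process $Y_n=|g_n|^2\mathbf 1_{\{T>n\}}$ satisfies the inequality (3.4) on the whole probability space. Hence $Y_n\to0$ almost surely, and $x_n\to x^*$ almost surely on $E=\{T=\infty\}$. Since $\epsilon$ is arbitrary, the first claim follows.

For the second claim, choose $\eta$ so that $c=2(1-\eta)\mu\gamma>\nu$. Then
$$\mathbb EY_{n+1}\le\Big(1-\frac c{n+m}\Big)\mathbb EY_n+\frac{C\gamma^2}{(n+m)^2}.$$
Since $(1+1/j)^{-\nu}\ge1-\nu/j$, induction gives $\mathbb EY_n\le C'(n+m)^{-\nu}$ for large $n$ and a large constant $C'$. Now use (2.1). ∎

## 4. Lower bounds

It suffices to construct examples with $d=2$ and $k=1$. For general $d$ and $k$, one adds a diagonal quadratic form of index $k-1$ in the other variables, with eigenvalue moduli in $(\mu,L)$. The iteration then decouples.

### 4.1. Landscapes with a prescribed Hessian along a curve

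We build landscapes that show one Hessian at every iterate, while the gradient at the iterates is close to that of a quadratic with a different Hessian.

Identify $\mathbb R^2$ with $\mathbb C$, and define $H_wz=w\bar z$ for $w\in\mathbb C$. The map $H_w$ is symmetric with eigenvalues $\pm|w|$, and $\|H_w-H_{w'}\|=|w-w'|$. For $a>0$, the reflection associated with the Hessian $H_a$ is $H_1$. Also $H_1H_wz=\bar wz$.

Assume $\Lambda>0$, fix $\lambda\in(0,\Lambda)$, and put $K=L/\lambda$. Choose $\delta>0$ with $\lambda+2\delta<\Lambda$ and $\mu+2\delta<L$, and put $\lambda'=\lambda+\delta$. By the definition of $\Lambda$, there is $a\in(\mu,\mu+\delta)$ with
$$\sqrt{2a(a+\lambda')}<D,\qquad a+\lambda'<D.$$
Define a constant-speed path $w:[0,1]\to\mathbb C$ from a point $w(0)=b$ to $w(1)=a$ as follows.

- If $\lambda'\le a$, let $b=ae^{i\omega}$, where $\omega\in(\pi/2,\pi]$ and $a\cos\omega=-\lambda'$. Follow the circular arc of angle $\omega$. The diameter is $\sqrt{2a(a+\lambda')}$.
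- If $\lambda'>a$, let $b=-\lambda'$. Follow the real axis to $-a$, and then a half circle. The diameter is $a+\lambda'$.

In both cases $\operatorname{Re}b=-\lambda'$ and $|b|+\delta\le L$. The path has diameter less than $D$ and lies in the annulus $\mu<|w|<L$. Fix $\eta_0>0$ so small that every smooth function whose Hessians stay within $\eta_0$ of
$$\Gamma=\{H_{w(c)}:0\le c\le1\}$$
belongs to $\mathcal C$, with all spectral inequalities strict.

An *outward curve* is a piecewise linear curve $z:[0,\infty)\to\mathbb R^2$, parametrized by arclength, such that $z(0)=0$ and
$$|z(s')|-|z(s)|\ge(s'-s)/K\qquad(s'\ge s).$$
A *profile* is a measurable function $\phi:[0,\infty)\to[0,1]$. Its mean oscillation is
$$\|\phi\|_*=\sup_I\inf_{c\in\mathbb R}\frac1{|I|}\int_I|\phi-c|,$$
where $I$ ranges over bounded intervals. Given a curve and a profile, we prescribe a gradient and a value along the curve by
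$$g(s)=\int_0^sH_{w(\phi(r))}z'(r)\,dr,\qquad F(s)=\int_0^s\langle g(r),z'(r)\rangle\,dr.$$
These depend only on the restrictions of $z$ and $\phi$ to $[0,s]$, and
$$|g(s)-H_bz(s)|\le D\,\big|\{r\le s:\phi(r)>0\}\big|.\tag{4.1}$$

**Lemma 4.1 (Extension).** *There are $\beta,C_0>0$, depending only on $K$, $w$ and $\eta_0$, with the following property. For every outward curve, every profile with $\|\phi\|_*\le\beta$, and every $\rho>0$, there is $f\in C^\infty(\mathbb R^2)$ such that:*

*(a) $\nabla^2f$ stays within $\eta_0$ of $\Gamma$ and is $(C_0/\rho)$-Lipschitz;*

*(b) if $\phi$ equals a constant $c$ at all parameters within distance $6K\rho$ of $s$, then*
$$f(z(s)+e)=F(s)+\langle g(s),e\rangle+\tfrac12\langle H_{w(c)}e,e\rangle\qquad(|e|\le\rho).$$

The proof is in the Appendix. The next lemma shows that the iteration itself traces an outward curve.

**Lemma 4.2.** *Let $z\ne0$, $|g-H_bz|\le\delta|z|$ and $v=-H_1g$. Then $\lambda|z|\le|v|\le L|z|$, and*
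$$\tfrac d{dt}|z+tv|\ge\lambda|z|\ge|v|/K\qquad(t\ge0).$$

*Proof.* We have $|v+\bar bz|\le\delta|z|$. Hence $|v|\le L|z|$ and $\langle v,z\rangle\ge\lambda|z|^2$. This proves the claims at $t=0$, and $t\mapsto|z+tv|$ is convex. ∎

Both constructions below use a polygon whose first edge joins $0$ to the real point $z_0=R>0$. Its further vertices are
$$z_{n+1}=z_n-\alpha_nH_1g(s_n),\tag{4.2}$$
where $s_n$ is the arclength parameter of $z_n$.

### 4.2. Prescribed step sizes

**Proposition 4.3 (Divergence).** *Suppose that $\tau<\Lambda$. For all $M>0$, $\sigma\ge0$ and $\epsilon\in(0,1)$, there are a smooth $f\in\mathcal C_M$ and a ball of radius one such that*
$$\mathbb P(|x_n|\to\infty)\ge1-\epsilon$$
*for every $x_0$ in the ball and every noise satisfying Assumption 2.3.*

*Proof.* Take $\lambda\in(\tau,\Lambda)$ in Section 4.1. Then $\sum_ne^{-\lambda t_n}<\infty$. We first parametrize the polygon by time. The first edge is traversed during $[-1,0]$, and the edge from $z_n$ to $z_{n+1}$ during $[t_n,t_{n+1}]$, each at constant speed.

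*Step 1: the profile.* Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb R$. For an open set $W$ with $0<|W|<\infty$ and for $\eta>0$, put
$$\Theta_W=(1+\eta\log\mathcal M\mathbf 1_W)_+.$$
This function takes values in $[0,1]$ and equals $1$ on $W$. The theorem of Coifman and Rochberg [17] bounds $\|\log\mathcal M\mathbf 1_W\|_*$ by an absolute constant, so $\|\Theta_W\|_*\le C\eta$. The set $\{\Theta_W>0\}$ lies within distance $e^{1/\eta}|W|$ of $W$. By the weak type inequality, its measure is at most $2e^{1/\eta}|W|$.

For $0<\ell<1/4$, define
$$W=\bigcup_{n\ge0}\big(t_n-\ell e^{-\lambda t_n},\,t_n+\ell e^{-\lambda t_n}\big),\qquad W'=(-1-\ell,-1+\ell),$$
and let $\phi=\Theta_W+\frac12\Theta_{W'}$ and $Z=\{\phi>0\}$. For fixed $\eta$, we have $|Z|\to0$ as $\ell\to0$, and the two summands have disjoint supports when $\ell$ is small. Then $0\le\phi\le1$, with $\phi=1$ on $W$ and $\phi=1/2$ on $W'$.

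*Step 2: the curve.* Require $D\max\{1,L\}\,|Z|\le\delta$, and define the vertices by (4.2). Suppose that Lemma 4.2 applies at the vertices before $z_n$. Then their norms increase, and the speed before time $t_n$ is at most $\max\{1,L\}|z_n|$. By (4.1), $|g(s_n)-H_bz_n|\le\delta|z_n|$, so the lemma applies at $z_n$ too. By induction the polygon is an outward curve, and
$$(1+\lambda\alpha_n)|z_n|\le|z_{n+1}|\le(1+L\alpha_n)|z_n|,\qquad|z_n|\ge cRe^{\lambda t_n}.\tag{4.3}$$
Here $c=\exp(-\lambda^2\sum\alpha_i^2/2)$.

The speed is $R$ on $[-1,0]$, and it lies between $\lambda|z_n|$ and $L|z_n|$ on $[t_n,t_{n+1}]$. Hence (4.3) gives
$$|\dot z(t)|\le C_1|\dot z(t')|\qquad\text{whenever }t\le t'+1,\tag{4.4}$$
where $C_1$ depends only on $\lambda$, $L$ and $\sup_n\alpha_n$.

*Step 3: passage to arclength.* Let $I$ be a time interval. By (4.4), normalized arclength on $I$ has density at most $C_1/\min\{|I|,1\}$ with respect to $dt$. If $|I|\le1$, the mean oscillation of $\phi$ on the corresponding arc is therefore at most $CC_1\eta$. If $|I|>1$, comparison with the constant $0$ bounds it by $C_1|Z|$. Choose first $\eta$ and then $\ell$ small. Then $\|\phi\|_*\le\beta$ in the arclength parameter, for every $R$.

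Let $\rho\ge C_0/M$. By (4.3) and (4.4), $\phi=1$ on an arclength neighborhood of each $s_n$ of radius $c'\ell R$, with $c'>0$ independent of $n$ and $R$. Also $\phi=1/2$ for $0\le s<\ell R$. Take $R$ so large that both lengths exceed $6K\rho$. Lemma 4.1 gives $f\in\mathcal C_M$ with
$$x^*=0,\qquad\nabla^2f(0)=H_{w(1/2)},\qquad\nabla f(z_n+e)=g(s_n)+H_ae\quad(|e|\le\rho).\tag{4.5}$$

*Step 4: the iterates follow the polygon.* Let $e_n=x_n-z_n$ with $|e_0|\le1$, and let $T=\inf\{n:|e_n|>\rho\}$. For $n<T$ we have $S(x_n)=H_1$, so (2.2), (4.2) and (4.5) give
$$e_{n+1}=(1-a\alpha_n)e_n-\alpha_nH_1\xi_n.$$
It follows that
$$\rho^2\,\mathbb P(T<\infty)\le\sup_n\mathbb E|e_{n\wedge T}|^2\le\Big(1+\sigma^2\sum_n\alpha_n^2\Big)\prod_n(1+a^2\alpha_n^2).$$
The right side does not depend on $\rho$ or $R$. Choosing $\rho$ large in Step 3 therefore makes $\mathbb P(T<\infty)\le\epsilon$. On $\{T=\infty\}$ we have $|x_n|\ge|z_n|-\rho\to\infty$. ∎

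**Corollary 4.4 (Sharp constants).** *Neither constant in Proposition 3.2 can be increased, for any $L>\mu$. Counterexamples exist for each schedule with $\tau=0$, including all $\gamma/(n+m)^p$ with $1/2<p<1$.*

*Proof.* If $D>\sqrt2\,\mu$, then $\Lambda>0=\tau$ and Proposition 4.3 applies. For the second constant, take $\lambda$, $\delta$ and $\eta_0$ small in the same construction. The path $w$ is then a circular arc with midpoint $w(1/2)$. By (4.5),
$$\sup_x\|\nabla^2f(x)-\nabla^2f(x^*)\|\le2a\sin(\omega/4)+\eta_0.$$
The right side tends to $2\mu\sin(\pi/8)$ as the three parameters tend to zero. ∎

**Remark 4.5.** Proposition 4.14 of [4] asserts global almost sure convergence when
$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le M_3<(1-\sqrt\theta)\mu-L(\theta+5\sqrt\theta),$$
where $\theta$ bounds the squared error of the unstable projection. For small $\theta$ this permits $M_3=0.8\mu$, contrary to Corollary 4.4. The argument in [4] compares the Hessians at two arbitrary points, and their difference is bounded only by $2M_3$.

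The counterexample also covers the nested algorithm of [4] with $k=1$, provided that the initial eigenvector is exact and each inner search starts from the previous vector. On $\{T=\infty\}$ all iterates have the same Hessian, so the inner search never changes the vector. The local theorem of [4] is not affected.

We now turn to rates, measured in the conditional sense used in [4].

**Definition 4.6.** A schedule has *global rate $\nu$* on $\mathcal C_M$ if the following holds for every $f\in\mathcal C_M$, every $x_0$, every noise satisfying Assumption 2.3, and every $\epsilon\in(0,1)$. There is an event $E$ with $\mathbb P(E)\ge1-\epsilon$ and $\mathbb E(|x_n-x^*|^2\mid E)=O(n^{-\nu})$.

The schedule may depend on $\mu,L,D,M$ and $\sigma$, but not on $f$ or $x_0$. The implied constant may depend on everything except $n$.

**Theorem 4.7 (Global convergence and its best rate).** *Consider (2.2) on $\mathcal C_M$ under Assumptions 2.2 and 2.3, and let $0<\nu\le1$.*

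*(a) A nonincreasing schedule with $\tau>\Lambda$ converges almost surely for every $f$ and $x_0$. No schedule with $\tau<\Lambda$ does so.*

*(b) If $\nu\Lambda<2\mu$, then some schedule $\gamma/(n+m)$ has global rate $\nu$.*

*(c) If $\nu\Lambda>2\mu$, then no schedule, monotone or not, has global rate $\nu$.*

*Proof.* Part (a) combines Propositions 3.2, 3.3 and 4.3. For (b), choose $\gamma>\nu/(2\mu)$ with $\gamma\Lambda<1$, and apply Proposition 3.3.

For (c), suppose that a schedule has global rate $\nu$. Choose $\mu'\in(\mu,L)$ with $2\mu'<\nu\Lambda$ and $\mu'\alpha_n\ne1$ for all $n$. Run the iteration without noise, from some $x_0\ne0$, on a quadratic form with Hessian eigenvalues $\pm\mu'$. Since $\sum\alpha_n^2<\infty$,
$$|x_n|=|x_0|\prod_{i<n}|1-\mu'\alpha_i|\ge ce^{-\mu't_n}$$
for some $c>0$. The assumed rate forces $\nu\log n\le2\mu't_n+O(1)$, and hence $\tau\le2\mu'/\nu<\Lambda$.

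Proposition 4.3 now gives an instance that diverges with probability at least $2/3$. By Fatou's lemma, $\mathbb E(|x_n-x^*|^2\mid E)\to\infty$ for every event $E$ with $\mathbb P(E)\ge2/3$. This is a contradiction. ∎

In words, steps that are large enough to converge quickly on a quadratic are also large enough to diverge on another member of the class. For $L>2\mu$ there are three regimes.

| Variation of the Hessian | Global behavior on $\mathcal C_M$ |
|---|---|
| $D<\sqrt2\,\mu$ | Every Robbins–Monro schedule converges, and the rate $1/n$ is attainable. |
| $\sqrt2\,\mu<D<3\mu$ | Every schedule $\gamma/(n+m)^p$ with $1/2<p<1$ can diverge. The rate $1/n$ holds for $p=1$ and $1/(2\mu)<\gamma<1/\Lambda$. |
| $D>3\mu$ | The rate $1/n$ is unattainable. The supremum of the global rates is $2\mu/\min\{D-\mu,L\}$. |

### 4.3. Adaptive step sizes

Adapting the step size is a standard way to stabilize stochastic approximation [18]. We show that it has a cost here, even without noise.

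A *step rule* chooses $\alpha_n\ge0$ deterministically from the data $x_i$, $f(x_i)$, $\nabla f(x_i)$, $\nabla^2f(x_i)$ for $i\le n$. It may know the class and the initial distance. This includes clipping, normalization and nonnegative Barzilai–Borwein steps. It excludes line searches that evaluate and reject trial points.

**Theorem 4.8 (Cost of adaptation).** *Let $D>\sqrt2\,\mu$. For every step rule and all $M,R>0$, there are $f\in\mathcal C_M$ and $x_0$ with $|x_0-x^*|=R$ such that the noiseless iterates satisfy $|x_n-x^*|\ge R$ for all $n\le N$. Here one may take:*

*(a) $N=\lfloor c(MR)^q\rfloor$, where $c,q>0$ depend only on $\mu$, $L$ and $D$;*

*(b) $N=\lfloor MR/(1600\mu)\rfloor-1$, if $L\ge25\mu$ and $D\ge38\mu$.*

*Proof.* We may assume $N\ge1$, since otherwise any quadratic in the class will do.

(a) Take $\lambda=\Lambda/2$ in Section 4.1. Put $\eta=\beta/5$ and $\ell=\delta R/(4DN)<R/4$. Let $\Delta(s)$ be the distance from $s$ to $\{s_0,\dots,s_N\}$, and use the profile
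$$\phi(s)=\min\Big\{1,\ \frac{\eta}{\log2N}\Big(\log\frac\ell{\Delta(s)}\Big)_+\Big\}.$$
Its restriction to $[0,s_n]$ depends only on $s_0,\dots,s_n$. We can therefore build the polygon recursively. At $z_n$ we give the rule the data $F(s_n)$, $g(s_n)$, $H_a$. It returns $\alpha_n$, and (4.2) defines $z_{n+1}$.

The set $\{\phi>0\}$ has measure at most $2(N+1)\ell\le\delta R/D$. By (4.1) and Lemma 4.2, the polygon moves outward and $|z_n|\ge R$. Continuing radially after $z_N$ gives an outward curve.

To estimate $\|\phi\|_*$, fix an interval $I$. If $\sup_I\Delta\ge2|I|$, then $\log\Delta$ varies by at most $\log2$ on $I$. Otherwise $\log(2|I|/\Delta)$ is nonnegative on $I$, and it exceeds $u$ on a fraction of $I$ that is at most $4(N+1)e^{-u}$. Its mean is then at most $1+\log8N\le5\log2N$. In both cases the bound $\|\phi\|_*\le5\eta=\beta$ follows.

Apply Lemma 4.1 with $6K\rho=\ell(2N)^{-1/\eta}$. The resulting $f$ has $x^*=0$ and produces exactly the data given to the rule. Hence $x_n=z_n$ for $n\le N$. Its Hessian has Lipschitz constant at most $CN^{1+1/\eta}/R$. This is at most $M$ when $q=\eta/(1+\eta)$ and $c$ is small enough.

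(b) After multiplying $f$ by a constant, we may assume $\mu=1/5$. Put $\rho=16/M$, so that $(N+1)\rho\le R/20$. We start at $x_0=(R,0)$ and take
$$f(u,v)=uv+p(u),\qquad p(0)=p'(0)=0,\qquad p''=\tfrac{24}5-\tfrac{112}{15}\psi.$$
If $\psi$ is smooth, $0\le\psi\le1$ and $|\psi'|\le2/\rho$, then the Hessian has determinant $-1$, eigenvalue moduli in $[1/5,5]$, and variation at most $112/15<38\mu$. So $f\in\mathcal C_M$ and $x^*=0$.

Write $x_n=(u_n,v_n)$. We show below that $u_n$ is nondecreasing. Fix a smooth function $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ near $0$, with $|\chi'|\le2$. Define $\psi$ as follows.

- On a gap $[u_n,u_{n+1}]$ of length at most $2\rho$, let $\psi=1$.
- On a longer gap, let $\psi(u)=\chi((u-u_n)/\rho)+\chi((u-u_{n+1})/\rho)$.
- To the left of $u_0$ and to the right of $u_N$, use the single bump centered at that point.

Then $\psi=1$ near each $u_n$, and the data at $x_n$ depend only on $x_0,\dots,x_n$. So the construction is again recursive.

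Suppose that $u_n\ge R$ and $|v_n|\le2u_n$. Then
$$p'(u_n)\ge\tfrac{24}5u_n-16(N+1)\rho\ge4u_n,$$
so $G=p'(u_n)+v_n\ge2u_n$. Since $p''(u_n)=-8/3$,
$$S(x_n)=\frac15\begin{pmatrix}-4&3\\3&4\end{pmatrix},\qquad-S(x_n)\nabla f(x_n)=\frac15\begin{pmatrix}4G-3u_n\\-3G-4u_n\end{pmatrix}.$$
Because $G\ge2u_n$, this direction lies in the convex cone $\{|v|\le2u\}$. Hence $x_{n+1}$ stays in the cone and $u_{n+1}\ge u_n$, whatever $\alpha_n\ge0$ is chosen. This completes the induction. ∎

**Remark 4.9.** For $D<\sqrt2\,\mu$ and no noise, (3.1) shows that the constant step $|\Lambda|/L^2$ halves the distance in $O(L^2/\Lambda^2)$ iterations, independently of $M$ and $R$. So the threshold in Theorem 4.8 is sharp.

The order $MR/\mu$ in (b) is also optimal for fixed $L/\mu$. Take $\alpha_n=\min\{1/L,\ \mu/(M|g_n|)\}$, an analogue of the damping in [19]. By (3.3), each step either lowers $|g_n|$ by at least $\mu^2/(2M)$ or multiplies it by at most $1-\mu/(2L)$. By (2.1), the distance is halved within $2MLR/\mu^2+(2L/\mu)\log(2L/\mu)+1$ steps.

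## 5. An explicit landscape

The landscapes of Section 4 depend on the step sizes. We now consider the single function
$$f(u,v)=uv+100\,(u^2-16\cos u-\cos2u).\tag{5.1}$$
Put $h(u)=200(4\cos^2u+8\cos u-1)$. The Hessian and the reflection depend only on $u$:
$$\nabla^2f=\begin{pmatrix}h&1\\1&0\end{pmatrix},\qquad S(u)=\begin{pmatrix}c&s\\s&-c\end{pmatrix},\qquad(c,s)=\frac{(h,2)}{\sqrt{h^2+4}}.$$
The Hessian is periodic with determinant $-1$, so $f\in\mathcal C_M$ for suitable parameters. In particular, the continuous dynamics converges exponentially to the origin from every point. The gradient is
$$\nabla f(x)=\bar Hx+O(1),\qquad\bar H=\begin{pmatrix}200&1\\1&0\end{pmatrix}.$$

Far from the origin, one step crosses many periods. The iteration then responds to the mean $\bar S$ of $S$ over a period, as the next lemma shows. Throughout this section, $\alpha_n=\gamma/(n+m)^p$ with $1/2<p\le1$. The $\xi_n$ are independent with law $\mathcal N(0,\sigma_0^2I)$, where $\sigma_0>0$, and $(\mathcal F_n)$ is their natural filtration. We write $x_n=(u_n,v_n)$ and $S_n=S(u_n)$.

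**Lemma 5.1 (Averaging).** *There is an absolute integer $J\ge2$ such that, for some $C$ and all large $n$,*
$$\|\mathbb E(S_{n+2}\mid\mathcal F_n)-\bar S\|\le C\alpha_n\qquad\text{on the event }\{|x_n|\ge\alpha_{n+1}^{-J}\}.$$
*The constant and the range of $n$ do not depend on $x_0$.*

The proof is in the Appendix.

**Theorem 5.2 (Divergence from every initial point).** *There is an absolute constant $\gamma_0$ with the following property. Suppose that $1/2<p<1$, or that $p=1$ and $\gamma\ge\gamma_0$. Then, for the landscape (5.1), every $\sigma_0>0$ and every $x_0$,*
$$\mathbb P(|x_n|\to\infty)>0.$$
*If moreover $\alpha_0<1/201$, this probability tends to $1$ as $|x_0|\to\infty$.*

*Proof.* *Step 1: the averaged field repels.* The set $\{\cos u\le0.1\}$ occupies more than $53\%$ of a period. On it $h\le-32$, and so $c\le-0.99$. Thus the mean of $c$ satisfies $\bar c\le-0.99\cdot0.53+0.47<-0.05$. The matrix $B=-\bar S\bar H$ has
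$$\operatorname{tr}B=-200\bar c-2\bar s>8,\qquad\det B=\bar c^2+\bar s^2>0.$$
Both of its eigenvalues therefore have positive real part. By Lyapunov's theorem, there are $Q\succ0$ and $\lambda>0$ with $QB+B^\top Q\succeq2\lambda Q$. For $x\ne0$, put
$$V(x)=\tfrac12\log\langle Qx,x\rangle,\qquad\Phi(A,x)=-\langle\nabla V(x),A\bar Hx\rangle,$$
and put $\Phi(A,0)=0$. The function $\Phi$ is linear in $A$. Away from the origin it is smooth and homogeneous of degree zero in $x$, and $\Phi(\bar S,x)\ge\lambda$.

Set $\gamma_0=J/\lambda$. The schedules in the theorem then satisfy
$$\alpha_{n+1}^{-J}\le Ce^{\lambda t_n}\qquad(n\ge0).\tag{5.2}$$

*Step 2: the fluctuations are small.* Let $Z_n=\Phi(S_{n+2}-\mathbb E(S_{n+2}\mid\mathcal F_n),x_n)$. These variables are uniformly bounded. Those with even indices form a martingale difference sequence, and so do those with odd indices. Let $G_N$ be the event that
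$$|\xi_n|\le1/\alpha_n\quad\text{and}\quad\Big|\sum_{i=N}^n\alpha_{i+2}Z_i\Big|\le1\qquad\text{for all }n\ge N.$$
The inequalities of Chebyshev and Doob give
$$\mathbb P(G_N\mid\mathcal F_N)\ge1-C\sum_{n\ge N}\alpha_n^2.\tag{5.3}$$

*Step 3: escape.* Take $N$ large and work on $G_N$. Call an index $i$ *far* if $|x_i|\ge\alpha_{i+1}^{-J}$, and suppose that $N,\dots,n$ are far. For these indices,
$$x_{i+1}=x_i-\alpha_iS_i\bar Hx_i+O(1),$$
and the remainder is $O(\alpha_i^2|x_i|)$ because $J\ge2$. Taylor's formula gives
$$V(x_{i+1})-V(x_i)=\alpha_i\Phi(S_i,x_i)+O(\alpha_i^2).$$
For $N+2\le i\le n$ we have $|x_i-x_{i-2}|=O(\alpha_{i-2}|x_{i-2}|)$. Lemma 5.1 therefore gives
$$\Phi(S_i,x_i)=\Phi(\bar S,x_{i-2})+Z_{i-2}+O(\alpha_{i-2}).$$
Summing over $i$, we find $V(x_{n+1})\ge V(x_N)+\lambda(t_{n+1}-t_N)-C$. Hence
$$|x_{n+1}|\ge c_0|x_N|e^{\lambda(t_{n+1}-t_N)}$$
with $c_0>0$ independent of $n$. By (5.2), there is $R_N$ such that $|x_N|\ge R_N$ makes $N$ far and, by induction, makes every later index far. So $|x_n|\to\infty$ on $G_N\cap\{|x_N|\ge R_N\}$.

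Given $\mathcal F_{N-1}$, the point $x_N$ is a nondegenerate Gaussian vector. Thus $\mathbb P(|x_N|\ge R_N)>0$, and (5.3) proves the first claim.

For the second claim, $\|\bar H\|<201$ gives $|x_{n+1}|\ge(1-201\alpha_0)|x_n|-\alpha_n(C+|\xi_n|)$. Hence $\mathbb P(|x_N|\ge R_N)\to1$ as $|x_0|\to\infty$ with $N$ fixed. Now let $N\to\infty$ in (5.3). ∎

## 6. Conclusion and discussion

On a uniformly nondegenerate landscape, the unstable eigenvectors at a point are reliable over a distance of order $\mu/M$. If the steps become shorter than this, the gradient norm acts as a Lyapunov function. If they remain longer, exact eigenvectors can drive the iterates away at any exponential rate below $\Lambda$ in the time $t_n$. The comparison of $\tau$ with $\Lambda$ decides which of these occurs in the worst case. It also explains why the local $O(1/n)$ rate of [4] has no global counterpart when $L>2\mu$ and $D>3\mu$.

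Several questions remain. We have not decided the boundary cases $\tau=\Lambda$ and $\nu\Lambda=2\mu$, or found the best exponent $q$ in Theorem 4.8(a). That theorem does not cover randomized step rules or line searches. Finally, our examples rule out guarantees that assume only an upper bound on the eigenvector error, since such guarantees include exact eigenvectors. They leave open whether the particular errors of a stochastic eigenvector solver, or Hessians averaged over the length of a step, can improve global behavior.

## Appendix: Details for the proofs

### Lemma 4.1

Constants here depend only on $K$ and the Lipschitz constant of $w$. Write $A(s)=H_{w(\phi(s))}$.

The function $r(y)=\max\{\rho,\operatorname{dist}(y,z([0,\infty)))\}$ is positive and $1$-Lipschitz. By the standard Whitney construction [20, Section 1.4], there is a smooth, locally finite partition of unity $(\chi_i)$ on $\mathbb R^2$, with bounded overlap, such that
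$$\operatorname{supp}\chi_i\subset B(y_i,r_i/2),\qquad r_i=r(y_i),\qquad\|\nabla^j\chi_i\|\le Cr_i^{-j}\quad(j\le3).$$
On the support of $\chi_i$ we have $r_i/2\le r\le3r_i/2$.

Let $z(\varsigma_i)$ be a point of the curve nearest to $y_i$, and let $I_i=[\varsigma_i-r_i,\varsigma_i+r_i]\cap[0,\infty)$. Choose $c_i\in[0,1]$ to minimize $\int_{I_i}|\phi-c_i|$, and put $A_i=H_{w(c_i)}\in\Gamma$. Define
$$P_i(y)=F(\varsigma_i)+\langle g(\varsigma_i),y-z(\varsigma_i)\rangle+\tfrac12\langle A_i(y-z(\varsigma_i)),y-z(\varsigma_i)\rangle,\qquad f=\sum_i\chi_iP_i.$$

(a) Suppose that $y$ lies in the supports of $\chi_i$ and $\chi_l$. Then $r_i/3\le r_l\le3r_i$ and $|z(\varsigma_i)-z(\varsigma_l)|\le6r_i$. Since the curve is outward, $|\varsigma_i-\varsigma_l|\le6Kr_i$. So $I_i$ and $I_l$ lie in an interval $I$ of length at most $Cr_i$.

Let $c_I$ be a minimizing constant for $I$. Averaging $|c_i-c_I|\le|\phi-c_i|+|\phi-c_I|$ over $I_i$ gives $|c_i-c_I|\le C\beta$, and the same bound holds for $c_l$. Consequently
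$$\|A_i-A_l\|\le C\beta,\qquad\int_I\|A(s)-A_i\|\,ds\le C\beta r_i.$$
For $s\in I$ we have
$$g(s)-\nabla P_i(z(s))=\int_{\varsigma_i}^s(A-A_i)z'=O(\beta r_i).$$
A second integration gives $F(s)-P_i(z(s))=O(\beta r_i^2)$.

Taking $s=\varsigma_l$ bounds the value, gradient and Hessian of the quadratic polynomial $P_l-P_i$ at $z(\varsigma_l)$. Since $|y-z(\varsigma_l)|\le Cr_i$, it follows that
$$\|\nabla^j(P_l-P_i)(y)\|\le C\beta r_i^{2-j}\qquad(j=0,1,2).$$
Apply the Leibniz rule to $f-P_i=\sum_l\chi_l(P_l-P_i)$. This yields
$$\|\nabla^2f(y)-A_i\|\le C\beta,\qquad\|\nabla^3f(y)\|\le C\beta/\rho.$$
Choosing $\beta$ with $C\beta\le\eta_0$ proves (a).

(b) Let $|y-z(s)|\le\rho$ and $y\in\operatorname{supp}\chi_i$. Then $r(y)=\rho$, so $r_i\le2\rho$ and $|z(\varsigma_i)-z(s)|\le4\rho$. Hence $|\varsigma_i-s|\le4K\rho$, and $I_i$ lies within distance $6K\rho$ of $s$. By hypothesis, $c_i=c$, and $A=A_i$ between $\varsigma_i$ and $s$. The two integrals above then vanish. Every such $P_i$ therefore equals the polynomial in (b), and so $f$ agrees with that polynomial at $y$. ∎

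### Lemma 5.1

For a unit vector $e=(e_1,e_2)$, put $\varphi_e(u)=c(u)e_1+s(u)e_2$. This function is analytic and periodic. It is not constant, because $(c,s)$ traces a nontrivial circular arc. So at each $u$ some derivative of order at least two is nonzero. By compactness, there is an integer $r\ge2$ such that $\max_{2\le j\le r}|\varphi_e^{(j)}(u)|$ is bounded below by a positive constant, uniformly in $u$ and $e$. On every interval of a fixed small length, one of these derivatives therefore stays uniformly away from zero.

Van der Corput's lemma [21, Chapter VIII, Proposition 2] states that $|\int_Ie^{i\omega\varphi}|\le C_j|\omega|^{-1/j}$ if $j\ge2$ and $|\varphi^{(j)}|\ge1$ on $I$. Thus, for every bounded interval $I$ and $|\omega|\ge1$,
$$\Big|\int_Ie^{i\omega\varphi_e(u)}\,du\Big|\le C(1+|I|)\,|\omega|^{-1/r}.$$
Let $U$ be a real Gaussian variable with standard deviation $\varsigma$. Its density is the integral of the indicators of its superlevel sets, which are intervals. Therefore
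$$\big|\mathbb Ee^{i\omega\varphi_e(U)}\big|\le C(1+1/\varsigma)\,|\omega|^{-1/r}.\tag{A.1}$$

Set $J=2r+1$. Condition on $\mathcal F_n$, and suppose that $|x_n|\ge\alpha_{n+1}^{-J}$. Put
$$y=x_n-\alpha_nS_n\nabla f(x_n),\qquad\Omega=\alpha_{n+1}|\nabla f(y)|,\qquad e=\frac{\nabla f(y)}{|\nabla f(y)|}.$$
For large $n$ we have $|y|\ge|x_n|/2$, so (2.1) gives $\Omega\ge\frac\mu2\alpha_n^{-2r}\ge1$. Since $S_n$ is orthogonal, $x_{n+1}$ has conditional law $\mathcal N(y,\alpha_n^2\sigma_0^2I)$. By (2.2) and the Lipschitz continuity of $\nabla f$,
$$u_{n+2}=y_1-\Omega\,\varphi_e(u_{n+1})+\zeta,\qquad\mathbb E(|\zeta|\mid\mathcal F_n)\le C\alpha_n.$$
For every nonzero integer $j$, (A.1) now gives
$$\big|\mathbb E(e^{iju_{n+2}}\mid\mathcal F_n)\big|\le C\alpha_n^{-1}\Omega^{-1/r}+C|j|\alpha_n\le C|j|\alpha_n.$$
The function $S$ is smooth and periodic, so its Fourier coefficients satisfy $\sum_j|j|\,\|\hat S_j\|<\infty$. Since $\hat S_0=\bar S$, summing over $j\ne0$ proves the lemma. ∎
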